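# Minimax Integrated Risk of the Nonparametric Maximum Likelihood Estimator for Interval Censoring Model Case II

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the order of the minimax $L_p[0,1]$ risk for estimating an arbitrary distribution function under case II interval censoring, when the two inspection times have a Lipschitz density bounded away from zero on the triangle $0\le u<v\le1$. The order is $(n\log n)^{-1/3}$ for $1\le p\le 3/2$, it is $n^{-1/3}(\log n)^{1/3-1/p}$ for $3/2\le p\le3$, and it is $n^{-1/p}$ for $3\le p<\infty$. The nonparametric maximum likelihood estimator attains all these rates simultaneously. The main step is that a cubic analogue of its squared Hellinger error has expectation $O(1/n)$, uniformly over all distribution functions.

**Keywords:** interval censoring case II, minimax lower bound, nonparametric maximum likelihood estimator, $L_p$ risk

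## 1. Introduction

In many follow-up studies an event time is known only through its position relative to a few inspection times. One inspection per subject gives the case I, or current status, model, and two inspections give case II. Groeneboom and Wellner (1992) develop the nonparametric maximum likelihood estimator (NPMLE) of the event time distribution $F$ for both. Case II is called non-separated when the inspection density stays positive up to the diagonal. Short intervals are then observed, and they carry extra information.

Yuan, Wei, Makambi and Wang (2014), hereafter YWMW, study the NPMLE and an approximation to it, which pools the $2n$ status indicators into one isotonic regression. Their Theorem 3 gives the order $n^{-1/3}$ for the integrated absolute error of both estimators. It also calls this order optimal, on the basis of the entropy of the class of all distribution functions. We ask how far the order can be improved over that same class.

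Some improvement is known to be possible. In the non-separated case Birgé (1999) constructed a histogram estimator with rate $(n\log n)^{-1/3}$, which is minimax for a global loss and at a point. We rely here on the account in Groeneboom and Ketelaars (2011), who refine the pointwise theory; see also Polyanskiy and Wu (2019). That histogram cannot be minimax over all distribution functions in $L_p$ for $p>1$, since a point mass in the middle of one of its bins causes an error of order at least $(n\log n)^{-1/(3p)}$. For the NPMLE, the best published $L_2$ bound that we know is $O_P(n^{-1/3}(\log n)^{1/6})$. It comes from the Hellinger rate of Geskus and Groeneboom (1999), obtained under regularity conditions on $F$; see also Gao and Wellner (2013).

For a Lipschitz inspection density bounded away from zero on $0\le u<v\le 1$, we show that the minimax $L_p[0,1]$ risk over all $F$ has order

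$$
r_{n,p}=\begin{cases}(n\log n)^{-1/3},&1\le p\le 3/2,\\ n^{-1/3}(\log n)^{1/3-1/p},&3/2\le p\le 3,\\ n^{-1/p},&3\le p<\infty,\end{cases}\tag{1}
$$

and that the NPMLE attains it. Thus the full logarithmic gain survives exactly up to $p=3/2$. For $p=2$ the answer is $n^{-1/3}(\log n)^{-1/6}$, which reverses the sign of the logarithmic exponent in the earlier bound and needs no condition on $F$.

The rate in the first line of (1) is Birgé's, and a change of behavior at $p=3$ is familiar from isotonic regression (Zhang, 2002). To our knowledge, the transition at $p=3/2$, the middle line of (1), and the minimaxity of the NPMLE are new.

Section 2 states the conditions and results, and Section 3 illustrates them. The proofs are in the Appendix.

## 2. Minimax Rates of Interval Censoring Model Case II

Let $Z\ge0$ have distribution function $F$. Let $(U,V)$ be independent of $Z$, with a density $g$ that vanishes outside $T=\{(u,v):0\le u<v\le1\}$ and has margins $g_1,g_2$. We observe $n\ge3$ independent copies of $(U,V,\delta,\gamma)$, where $\delta=1_{[Z\le U]}$ and $\gamma=1_{[Z\le V]}$. The NPMLE $\hat F_n$ is any measurable choice of distribution function maximizing

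$$
l_n(F)=\frac1n\sum_{i=1}^n\Big(\delta_i\log F(u_i)+(\gamma_i-\delta_i)\log\big(F(v_i)-F(u_i)\big)+(1-\gamma_i)\log\big(1-F(v_i)\big)\Big).
$$

Let $\mathcal F$ be the class of all distribution functions on $[0,\infty)$. Atoms, flat stretches, singular parts and mass beyond $1$ are allowed. Let $\mathcal F_0$ be the subclass having a density on $[0,1]$ and no mass elsewhere. Write $\|\cdot\|_p$ for the norm of $L_p[0,1]$. We use the following conditions, in which $K$ is a constant.

(C1) $g\le K$ on $T$.

(C2) $g\ge 1/K$ on $T$, and $|g(u,v)-g(u',v')|\le K(|u-u'|+|v-v'|)$ on $T$.

Together they give $1/K\le g_1+g_2\le K$. The loss $\int|\hat F_n-F|(g_1+g_2)$ used by YWMW is then equivalent to $\|\hat F_n-F\|_1$.

**Theorem 1** *Assume (C1), and let $1\le p<\infty$.*

*(i) There is $c>0$, depending only on $K$, such that every estimator $\tilde F_n$, possibly randomized and depending on $g$, satisfies*

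$$\sup_{F\in\mathcal F_0}E_F\|\tilde F_n-F\|_p\ge c\,r_{n,p}.$$

*(ii) For every sequence of estimators and every positive sequence $a_n\to0$, there is a fixed $F\in\mathcal F_0$ with*

$$\limsup_{n\to\infty}\frac{E_F\|\tilde F_n-F\|_p}{a_n r_{n,p}}=\infty .$$

The construction explains the two transitions. It starts from the uniform law on a window of length $m$, and adds bumps of height about $\epsilon$ and width $m\epsilon$ to its distribution function. One bump carries information of order at most $nm\epsilon^3\{1+m\log(1/\epsilon)\}$. The logarithmic term comes from subjects with both inspections inside the window.

Undetectable bumps cause an $L_p$ error of order $\epsilon m^{1/p}$. This is of order

$$(n\log n)^{-1/3}m^{1/p-2/3}\quad\text{if }m\ge\frac1{\log n},\qquad n^{-1/3}m^{1/p-1/3}\quad\text{if }\frac1n\le m\le\frac1{\log n}.$$

The three lines of (1) correspond to $m=1$, $m=1/\log n$ and $m\asymp1/n$. Part (ii) shows that the slower rates also affect fixed distributions. For example, no estimator has $L_2$ risk $O((n\log n)^{-1/3})$ at every $F\in\mathcal F_0$.

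Next we turn to the NPMLE. Put $D=\hat F_n-F$ and $S=\hat F_n+F$. With $0/0=0$, define

$$
\Delta_n=\iint_T\left(\frac{|D(u)|^3}{S(u)}+\frac{|D(v)-D(u)|^3}{S(v)-S(u)}+\frac{|D(v)|^3}{2-S(v)}\right)g(u,v)\,du\,dv .
$$

With squares in place of cubes, this would be equivalent to the squared Hellinger distance between the fitted and true laws of an observation.

**Theorem 2** *Assume (C1) and (C2). There is $C$, depending only on $K$, such that*

$$\sup_{F\in\mathcal F}E_F\Delta_n\le C/n .$$

The outer terms of $\Delta_n$ control the $L_3$ error. The middle term controls the oscillation of $D$ at about $\log n$ dyadic scales, which produces the logarithmic gain in $L_{3/2}$. These two norms determine the remaining bounds.

**Theorem 3** *Assume (C1) and (C2). There is $C$, depending only on $K$, such that for all $1\le p<\infty$,*

$$\sup_{F\in\mathcal F}\big(E_F\|\hat F_n-F\|_p^p\big)^{1/p}\le C\,r_{n,p}.$$

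*Hence $r_{n,p}$ is the minimax rate over $\mathcal F$ and over $\mathcal F_0$, and the NPMLE attains it for every such $p$.*

The proof of Theorem 2 cuts the error into layers according to its size, in the manner of the truncation method for elliptic equations (Stampacchia, 1965). Each layer yields a distribution function whose likelihood is at least that of $F$. We bound it by the inequality of Wong and Shen (1995), using averaging with the truth as in van de Geer (1993) and a weighted union bound as in Barron, Birgé and Massart (1999).

Slowly varying errors need a separate argument. For them we follow Geskus and Groeneboom (1999) in solving the information equation at the estimator and bounding the increments of the solution. An argument with flows in an electrical network makes this bound uniform over all distribution functions. The Lipschitz part of (C2) is used only in that step, and we do not know whether it can be dropped.

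## 3. Illustration for Applications

Suppose that $U$ and $V$ are the smaller and larger of two independent visit times with a common continuous distribution function $G_0$. The quantile transformation reduces this design to $g\equiv2$. The minimax rates (1) and their attainment by the NPMLE therefore hold in $L_p(G_0)$ with absolute constants, whatever $G_0$ may be.

A common criterion for a predicted survival curve is the integrated Brier score $\int E(1_{[Z\le t]}-\tilde F_n(t))^2dG_0(t)$, where $Z$ belongs to a new subject. Its excess over the score of the true $F$ is $E\int(\tilde F_n-F)^2dG_0$. By Theorems 1 and 3, the minimax excess for this design has order

$$n^{-2/3}(\log n)^{-1/3}.$$

The distributions that establish the lower bound have their events concentrated in a window containing a fraction $1/\log n$ of the visits.

Finally, let $\bar F_n$ be the pooled estimator of YWMW, which is a case of the pseudo-likelihood estimator studied by Wellner and Zhang (2000). Take $g\equiv2$ and $F$ uniform on $[0,1]$. For each $0<t<1$, the variable $n^{1/3}(\bar F_n(t)-F(t))$ converges in distribution to a positive multiple of Chernoff's variable (Groeneboom, 2025, Theorem 2). Fatou's lemma gives $\liminf n^{1/3}E\|\bar F_n-F\|_p>0$. So for this design and $1\le p<3$, the maximal risk of the pooled estimator exceeds that of the NPMLE by a factor of order at least

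$$(\log n)^{\min(1/3,\ 1/p-1/3)} .$$

By Theorem 1, no estimator improves on the maximal risk of the NPMLE by more than a constant factor.

## Appendix

**Notation.** We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $K$. Let $L=\log n$, and let $|A|$ denote Lebesgue measure. Expectations of suprema are outer expectations where necessary.

Put $\mathbb T=\{-\infty\}\cup[0,1]\cup\{\infty\}$. Let $\lambda$ be Lebesgue measure on $[0,1]$ plus unit masses at $\pm\infty$. For a pair $I=(s,t)$ with $s<t$ and a function $\psi$ on $\mathbb T$, write $\psi(I)=\psi(t)-\psi(s)$.

Let $\mathcal M$ be the set of nondecreasing functions on $\mathbb T$ equal to $0$ at $-\infty$ and $1$ at $\infty$. Each of them agrees with a distribution function at the inspection times, so $\hat F_n$ maximizes $l_n$ over $\mathcal M$. No one-sided continuity of $F$ or $\hat F_n$ is used below.

Let $\Lambda$ be the sum of the laws of the pairs $(-\infty,U)$, $(U,V)$ and $(V,\infty)$. It has total mass $3$, and $\int\psi(I)\,d\Lambda=\psi(\infty)-\psi(-\infty)$. The pair that encloses $Z$ has law $dP=F(I)\,d\Lambda$. If $\mathbb P_n$ is the empirical law of these pairs, then $l_n(F')=\mathbb P_n\log F'(I)$. Differentiation along the segment from $\hat F_n$ to $F'$ gives

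$$\mathbb P_n\big[F'(I)/\hat F_n(I)\big]\le1,\qquad F'\in\mathcal M.\tag{A.1}$$

The squared Hellinger distance, for the full observation or for the enclosing pair, is $h^2(F_1,F_2)=\int d(I)\,d\Lambda$, where

$$d(I)=\Big(\sqrt{F_1(I)}-\sqrt{F_2(I)}\Big)^2\asymp\frac{(F_1-F_2)(I)^2}{(F_1+F_2)(I)}.$$

Let $\Lambda_0$ be $\lambda\otimes\lambda$ restricted to $\{s<t\}$. Condition (C1) gives $\Lambda\le K\Lambda_0$. Under (C2) we also have

$$\int d(I)\,d\Lambda_0\lesssim h^2(F_1,F_2).\tag{A.2}$$

Indeed, $\Lambda\ge\Lambda_0/(2K)$ on finite pairs, on pairs $(-\infty,t)$ with $t\le1/2$, and on pairs $(s,\infty)$ with $s\ge1/2$. For $t>1/2$, the triangle inequality in the plane gives $d(-\infty,t)\le d(-\infty,s)+d(s,t)$, which we average over $s\in[0,1/2]$. The pairs $(s,\infty)$ are treated symmetrically, and $d(-\infty,\infty)=0$.

We use four published results. Bracketing entropy means the logarithm of the bracketing number.

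(R1) *Assouad's lemma* (Tsybakov, 2009, Theorem 2.12). Suppose that laws indexed by $\alpha\in\{0,1\}^N$ have squared Hellinger distance at most $1$ whenever their indices differ in one coordinate. Then every estimator of $\alpha$ has maximal expected Hamming error at least $(1-\sqrt3/2)N/2$.

(R2) Monotone functions with values in $[0,1]$ have bracketing entropy at most $C/\eta$ at radius $\eta$ in $L_2(\nu)$, uniformly over probability measures $\nu$ (van der Vaart & Wellner, 1996, Theorem 2.7.5).

(R3) If a class of functions $k$ bounded by $1$ has bracketing entropy $H(\eta)$ in $L_2(P)$, then $\{E\sup_k|(\mathbb P_n-P)k|^2\}^{1/2}\le Cn^{-1/2}\int_0^1\sqrt{1+H(\eta)}\,d\eta$ (ibid., Theorems 2.14.2 and 2.14.5).

(R4) There are absolute constants $c_2,c_3,c_4>0$ with the following property (Wong & Shen, 1995, Theorem 1). Suppose that a class of densities has Hellinger bracketing entropy $H$, and that $\int_0^{\sqrt2\eta}H^{1/2}(x/c_3)\,dx\le c_4\sqrt n\,\eta^2$. Then, with probability at least $1-4e^{-c_2n\eta^2}$, no member at Hellinger distance $\ge\eta$ from the true density has likelihood at least that of the true density.

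### Proof of Theorem 1

(i) Let $0<m\le1$, let $N\ge1$ be an integer, and put $\epsilon=1/(3N)$. For $t\in[0,1]$, $j=1,\dots,N$ and $\alpha\in\{0,1\}^N$, define

$$F^0(t)=\min(t/m,1),\qquad T_j=\big[m(\tfrac13+(j-1)\epsilon),\ m(\tfrac13+j\epsilon)\big],$$

$$\psi_j(t)=m^{-1}\operatorname{dist}(t,T_j^c),\qquad F_\alpha=F^0+\tfrac12\sum_j\alpha_j\psi_j .$$

Then $F_\alpha\in\mathcal F_0$ and $F_\alpha(I)\ge F^0(I)/2$. Also $|\psi_j(I)|\le\min(\epsilon,F^0(I))$, and $\psi_j(I)=0$ unless an endpoint of $I$ lies in $T_j$. If $\alpha$ and $\alpha'$ differ only at $j$, it follows that

$$
h^2(F_\alpha,F_{\alpha'})\lesssim\int\frac{\psi_j(I)^2}{F^0(I)}\,d\Lambda_0\lesssim\epsilon^2\int_{T_j}\int\frac{\lambda(ds)}{|F^0(s)-F^0(t)|+\epsilon}\,dt\lesssim m\epsilon^3\Big(1+m\log\frac1\epsilon\Big).
$$

In the last step, points $s\in[0,m]$ give the logarithmic term, and all other points have $|F^0(s)-F^0(t)|\ge1/3$.

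Given $\tilde F_n$, choose $\hat\alpha_j\in\{0,1\}$ so that $F^0+\hat\alpha_j\psi_j/2$ is closest to $\tilde F_n$ in $L_p(T_j)$. Let $\pi\in[0,1]$ be the fraction of indices with $\hat\alpha_j\ne\alpha_j$. Since $\|\psi_j\|_p^p=m\epsilon(\epsilon/2)^p/(p+1)$,

$$\|\tilde F_n-F_\alpha\|_p\ge\tfrac14(N\pi)^{1/p}\|\psi_1\|_p\ge\tfrac1{48}\,\epsilon m^{1/p}\pi .$$

Squared Hellinger distance is subadditive over independent observations. So (R1) bounds the maximal risk below by a constant times $\epsilon m^{1/p}$, provided $nm\epsilon^3(1+m\log(1/\epsilon))$ is below a constant depending on $K$. For a small $c=c(K)$ this holds for each of the choices

$$m=1,\ \ \epsilon\asymp c(nL)^{-1/3};\qquad m=1/L,\ \ \epsilon\asymp c(L/n)^{1/3};\qquad m=c/n,\ \ \epsilon=1/3 .$$

These give the three lines of (1).

(ii) We use the classical Baire category argument. We may assume that $0\le\tilde F_n\le1$. The space $\mathcal F_0$ is complete in total variation, and each map $F\mapsto E_F\|\tilde F_n-F\|_p$ is continuous on it. If (ii) fails, Baire's theorem gives a number $k$ and a ball on which the risk is at most $ka_nr_{n,p}$ for all $n$. For some $F^*$ and $\rho\in(0,1)$, this ball contains $(1-\rho)F^*+\rho F$ for every $F\in\mathcal F_0$.

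Given a sample generated by $F$, replace each observation independently, with probability $1-\rho$, by one generated from $F^*$. The result is a sample generated by the mixture. Apply $\tilde F_n$ to it and estimate $F$ by $(\tilde F_n-(1-\rho)F^*)/\rho$. This estimator has maximal risk at most $ka_nr_{n,p}/\rho$, contradicting (i). □

### Proof of Theorem 2

We bound

$$\Delta=\int\frac{|D(I)|^3}{S(I)}\,d\Lambda_0 ,$$

which is finite and satisfies $\Delta_n\le K\Delta$. Lemmas 1–3 bound $\int|D|^{3/2}$ in terms of $\Delta^{1/2}$. Lemmas 4–6 lead to a bound in the opposite direction, and the two bounds together give the result.

For even $N$, partition $[0,1]$ into consecutive intervals $E_1,\dots,E_N$ of length $1/N$. Put $E_0=\{-\infty\}$, $E_{N+1}=\{\infty\}$, $\lambda_i=\lambda(E_i)$, and $w_{ij}=w_{ji}=\Lambda(E_i\times E_j)$ for $i<j$. Call $\kappa:[0,1]\to[-1,1]$ a *test function* if it is $1$-Lipschitz, and put $\kappa_i=\int_{E_i}\kappa$.

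**Lemma 1** *Let $0=y_0<y_1<\dots<y_{N+1}=1$, and let $\kappa$ be a test function. The system*

$$z_0=z_{N+1}=0,\qquad\sum_{j\ne i}w_{ij}\frac{z_i-z_j}{|y_i-y_j|}=\kappa_i\quad(1\le i\le N)\tag{A.3}$$

*has a solution. It satisfies $|z_i-z_j|\le C_0|y_i-y_j|$, where $C_0$ depends only on $K$.*

*Proof.* The matrix of the system is positive definite, so a solution exists. Put $\theta_{ij}=(z_j-z_i)/(y_j-y_i)$, and let

$$a=\max_{i\ne j}|\theta_{ij}|,\qquad b=N\max_{1\le i\le N}\sum_{j\ne i}w_{ij}|\theta_{ij}|.$$

For $i<j<k$, the slope $\theta_{ik}$ is a convex combination of $\theta_{ij}$ and $\theta_{jk}$.

We first show that $a\lesssim1+b$. By (C2), $N^{-1}\sum_{1\le j\le N,\,j\ne i}|\theta_{ij}|\le Kb$ for $1\le i\le N$, and $|\theta_{0j}|\le2Kb$ for $1\le j\le N/2$. For $N/2<i\le N$, averaging $|\theta_{0i}|\le|\theta_{0j}|+|\theta_{ji}|$ over $1\le j\le N/2$ gives $|\theta_{0i}|\le4Kb$. The slopes $\theta_{i,N+1}$ are treated symmetrically. Hence

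$$\sum_{j\ne i}\lambda_j|\theta_{ij}|\le9Kb,\qquad1\le i\le N.\tag{A.4}$$

After changing the sign of $\kappa$ if necessary, $a=\theta_{i,i+1}$ for some $i$. If $i=0$ or $i=N$, then (A.4) gives $a\le9Kb$. Otherwise, subtracting equation $i$ from equation $i+1$ gives

$$\kappa_{i+1}-\kappa_i=2w_{i,i+1}a+\sum_{j<i}\big(w_{i+1,j}\theta_{i+1,j}-w_{ij}\theta_{ij}\big)+\sum_{j>i+1}\big(w_{ij}\theta_{ij}-w_{i+1,j}\theta_{i+1,j}\big).$$

Since $a$ is the largest slope, $\theta_{i+1,j}\ge\theta_{ij}$ in the first sum and $\theta_{ij}\ge\theta_{i+1,j}$ in the second. Since $g,g_1,g_2$ are $2K$-Lipschitz, $|w_{i+1,j}-w_{ij}|\le2K\lambda_jN^{-2}$ in both sums. By (A.4), each sum is therefore at least $-18K^2bN^{-2}$. Also $w_{i,i+1}\ge K^{-1}N^{-2}$ and $|\kappa_{i+1}-\kappa_i|\le N^{-2}$. Thus $a\lesssim1+b$.

Next fix $0<\rho<1$ and suppose that $a>2K/\rho^3$. We show that $b\le1+8K\rho a$. Fix $1\le i\le N$ and put

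$$A=\{j:z_j>z_i,\ |\theta_{ij}|\ge\rho a\},\qquad B=\{k:z_k<z_i,\ |\theta_{ik}|\ge\rho a\}.$$

For $j\in A$ and $k\in B$ we have $z_j-z_k\ge\rho a(|y_j-y_i|+|y_i-y_k|)$, so $|\theta_{jk}|\ge\rho a$.

One of the sets $\{j:z_j>z_i\}$ and $\{k:z_k<z_i\}$ contains neither $0$ nor $N+1$. Sum (A.3) over that set. The terms internal to the set cancel, and the remaining terms have a common sign. Therefore

$$\rho a\sum_{j\in A,\,k\in B}w_{jk}\le\sum_j|\kappa_j|\le1 .$$

Suppose that $A$ and $B$ both had $\lambda$-mass at least $\rho$. At most one of them contains a boundary index. The bounds $g\ge1/K$, $g_1(t)\ge(1-t)/K$ and $g_2(t)\ge t/K$ would then give $\sum_{A\times B}w_{jk}\ge\rho^2/(2K)$, contradicting $a>2K/\rho^3$.

So one of the two sets, say $A$, has mass less than $\rho$. Since $w_{ij}\le K\lambda_j/N$ and $\sum\lambda_j=3$,

$$\sum_{j:z_j>z_i}w_{ij}|\theta_{ij}|\le4K\rho a/N.$$

By (A.3), the corresponding sum over $\{j:z_j<z_i\}$ differs from this one by at most $1/N$. This proves $b\le1+8K\rho a$.

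We conclude that either $a\le2K/\rho^3$ or $a\lesssim1+\rho a$. A sufficiently small $\rho=\rho(K)$ finishes the proof. □

**Lemma 2** *Let $\omega=\sup_\kappa|\int_0^1\kappa D|$, the supremum being over test functions. Then $E\omega^2\lesssim n^{-4/5}$.*

*Proof.* For $F_1,F_2\in\mathcal M$ put

$$k_{F_1,F_2}(I)=\frac{F_1(I)-F_2(I)}{\max\{F_1(I)+F_2(I),\,F(I)\}},\qquad \xi=\sup_{F_1,F_2}\big|(\mathbb P_n-P)k_{F_1,F_2}\big| .$$

These functions are bounded by $1$, and are $2/F(I)$-Lipschitz in each of $F_1(I)$ and $F_2(I)$. Let $\rho=n^{-2/5}$. On $\{F(I)>\rho\}$, brackets of $L_2[0,1]$ size $\eta$ for $F_1$ and $F_2$ give brackets of $L_2(P)$ size $\lesssim\eta\rho^{-1/2}$. By (R2) and (R3), this region contributes $\lesssim\rho^{-1/2}/n$ to $E\xi^2$. Its complement has probability at most $3\rho$ and contributes $\lesssim\rho^2+\rho/n$. Hence $E\xi^2\lesssim n^{-4/5}$, and it suffices to show that $\omega\lesssim\xi+1/n$.

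Fix the data and $\kappa$. Take an even $N\ge n$ so large that no $E_i$ contains two distinct inspection times. Choose $t_i\in E_i$, equal to the inspection time in $E_i$ if there is one, and put

$$y_i=\Big(1-\frac1n\Big)\hat F_n(t_i)+\frac{i}{n(N+1)},\qquad 0\le i\le N+1.$$

Let $\check F$, $F^\circ$ and $z$ be the step functions with values $y_i$, $F(t_i)$ and $z_i$ on $E_i$, where the $z_i$ come from Lemma 1. By monotonicity, $\|\check F-\hat F_n\|_1\le2/n$ and $\|F^\circ-F\|_1\le1/n$. By (A.1),

$$\mathbb P_n\big[F'(I)/\check F(I)\big]\le1+2/n,\qquad F'\in\mathcal M.\tag{A.5}$$

Put $\theta(I)=z(I)/\check F(I)$, so that $|\theta|\le C_0$. Multiplying (A.3) by $y_i-F(t_i)$ and summing gives

$$\int_0^1\kappa(\check F-F^\circ)=\int\theta(I)\,(\check F-F^\circ)(I)\,d\Lambda .$$

Since $\int\theta(I)\check F(I)\,d\Lambda=\int z(I)\,d\Lambda=0$, we get $|\int\kappa D|\le|P\theta|+C/n$.

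The functions $F^\pm=\check F\pm z/C_0$ belong to $\mathcal M$, so (A.5) gives $|\mathbb P_n\theta|\le2C_0/n$. Moreover $\theta=C_0k_{F^+,F^-}$ outside the set $B=\{F(I)>2\check F(I)\}$. Hence

$$|P\theta|\lesssim 1/n+\xi+\mathbb P_n(B)+P(B).$$

To bound the last two terms, put $x=F(I)/\check F(I)$ and $k=k_{\check F,F}$. Then

$$Pk=-\frac12\int\frac{(\check F-F)(I)^2}{(\check F+F)(I)}\,d\Lambda\le-\frac{P(B)}{12}.$$

At every observed pair,

$$k+\frac{x-1}2=\frac{(x-1)^2}{2(1+x)}\ge\frac{1_B}{6}.$$

By (A.5), $\mathbb P_nk\ge\mathbb P_n(B)/6-1/n$. Subtraction gives $\mathbb P_n(B)+P(B)\le12(\xi+1/n)$. □

**Lemma 3** *There is a random variable $\zeta\ge0$ with $E\zeta\lesssim1$ such that*

$$(nL)^{1/2}\int_0^1|D|^{3/2}\lesssim(n\Delta)^{1/2}+\zeta .$$

*Proof.* Let $k=\lceil(\log_2n)/40\rceil\asymp L$. For $t\in[0,1]$ and $1\le j\le k$, take the interval of points at distance between $2^{-j-1}$ and $2^{-j}$ from $t$, on a side where it lies in $[0,1]$. The symmetric triangular probability density on this interval has height $2^{j+2}$ and Lipschitz constant $4^{j+2}$. The average of $D$ against it is therefore at most $Cn^{1/20}\omega$ in absolute value. By Jensen's inequality, with $s$ restricted to $[0,1]$,

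$$|D(t)|^{3/2}\lesssim\int_{2^{-j-1}<|s-t|\le2^{-j}}\frac{|D(t)-D(s)|^{3/2}}{|t-s|}\,ds+(n^{1/20}\omega)^{3/2}.$$

Integrate over $t$, average over $j$, and apply the Cauchy–Schwarz inequality:

$$\int_0^1|D|^{3/2}\lesssim\frac{\Delta^{1/2}}{k}\left(\iint_{t-s>2^{-k-1}}\frac{S(t)-S(s)}{(t-s)^2}\,ds\,dt\right)^{1/2}+(n^{1/20}\omega)^{3/2}.$$

Since $\int_0^{1-x}(S(s+x)-S(s))\,ds\le2x$, the double integral is $\lesssim k$. Take $\zeta=(nL)^{1/2}(n^{1/20}\omega)^{3/2}$. Lemma 2 gives $E\zeta\lesssim L^{1/2}n^{-1/40}\lesssim1$. □

From now on $\epsilon$ ranges over $1,\frac12,\frac14,\dots$, and $J$ ranges over the dyadic intervals $[k\epsilon,(k+1)\epsilon)$, $k\in\mathbb Z$. Let $J^+$ and $J^-$ be the right and left neighbors of $J$ of the same length. For Borel $A\subset[0,1]$ define

$$C_J=\{t\in[0,1]:F(t)\in J\},\qquad b_J=n|J|^2\int\frac{\lambda(ds)}{\operatorname{dist}(F(s),J)+|J|},$$

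$$x_J(A)=b_J|A\cap C_J|,\qquad X_J=b_J|C_J| .$$

Each $C_J$ is an interval, possibly empty. If $J$ is one of the two halves of $J'$, comparison of the denominators gives

$$2b_J\le b_{J'}\le4b_J,\qquad\text{and hence}\qquad X_{J'}\ge2X_J.\tag{A.6}$$

Call $J$ *light* if $X_J\le1$ and *heavy* otherwise. Define the nonrandom quantities

$$q_J=\begin{cases}X_J^{3/8},&J\text{ light},\\ \exp(-X_{J^+}^{1/2})+\exp(-X_{J^-}^{1/2}),&J\text{ heavy},\end{cases}\qquad Q_\epsilon=\sum_{|J|=\epsilon}q_J .$$

**Lemma 4** $\sum_\epsilon\epsilon Q_\epsilon\lesssim1$.

*Proof.* Only intervals $J\subset[0,2)$ have $X_J>0$. Along the chain of dyadic intervals containing a given point, $X_J$ at least doubles at each step upward. Summing along this chain and integrating over the point gives

$$\sum_{J\text{ light}}|J|X_J^{3/8}+\sum_{J\text{ heavy}}|J|\exp(-X_J^{1/2})\lesssim1 .$$

It remains to bound the total length of the heavy intervals with a light neighbor. Suppose that $J$ is heavy and $J^+$ is light. Let $J'\subset[-1,3)$ be the maximal light dyadic interval, of length at most $1$, that contains $J^+$. Dyadic subintervals of $J'$ are light by (A.6), so $J\not\subset J'$. Hence $J^+$ and $J'$ have the same left endpoint. The intervals $J$ attached in this way to a given $J'$ have total length at most $2|J'|$, and the maximal intervals $J'$ are disjoint. Light left neighbors are treated in the same way. □

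Let $\Phi_\epsilon(A)$ be the set of functions $\phi$ on $\mathbb T$ that vanish outside $A$ and satisfy $|\phi|\le8\epsilon$ and $F+\phi\in\mathcal M$. Put

$$m_\epsilon(A)=\sum_{|J|=\epsilon}\max\big\{x_J(A)^{1/2},\,x_J(A)^{3/8}\big\}.$$

**Lemma 5** *With $m=m_\epsilon(A)$, the densities $I\mapsto(F+\phi/2)(I)$, $\phi\in\Phi_\epsilon(A)$, have Hellinger bracketing entropy*

$$H(\eta)\lesssim m\Big(\frac{m}{n\eta^2}\Big)^{3/4},\qquad\eta>0 .$$

*Proof.* We start with an auxiliary bound. Let $\nu$ be a probability measure on $\mathbb T$ with no atoms in $[0,1]$. Consider the functions $(s,t)\mapsto|a(t)-a(s)|^{1/2}$, where $a:\mathbb T\to[0,1]$ is nondecreasing. We claim that

$$\text{their bracketing entropy in }L_2(\nu\otimes\nu)\text{ at radius }\beta<1\text{ is }\lesssim\beta^{-3/2}.\tag{A.7}$$

For $N\ge2$, cut $[0,1]$ into $N^3$ fixed intervals of $\nu$-measure at most $N^{-3}$. Given $a$, call one of them exceptional if $\lfloor N(a(t)+\nu[0,t])\rfloor$ is not constant on it. There are at most $2N$ exceptional intervals. Merge the others according to the value of this function, and add the singletons $\pm\infty$. This partitions $\mathbb T$ into $O(N)$ intervals $T_j$.

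Let $R_j$ be the smallest closed interval containing $a(T_j)$, and let $d_j$ be its length. The $R_j$ have disjoint interiors, and each merged interval satisfies $\nu(T_j)\le1/N$ and $d_j\le1/N$. Record the partition and the endpoints of the $R_j$, rounded outward to multiples of $N^{-2}$. There are $\exp(O(N\log N))$ possible records, and each determines a bracket.

At $(s,t)\in T_i\times T_j$, with $x=|a(t)-a(s)|$, the squared width of this bracket is at most a constant times

$$\frac{d_i^2}{x+d_i}+\frac{d_j^2}{x+d_j}+N^{-2}.$$

Since $|y-a(s)|\le x+d_j$ for $y\in R_j$,

$$\frac{d_j^2}{x+d_j}\le d_j^{1/2}\int_{R_j}|y-a(s)|^{-1/2}dy .$$

For fixed $s$, the $\nu$-integral of this term over the merged intervals is therefore $\lesssim N^{-3/2}$. The exceptional intervals contribute at most $2N^{-2}$, and the singletons contribute nothing. The term with $d_i$ is symmetric. So the bracket has size $\lesssim N^{-3/4}$, and $N\asymp\beta^{-4/3}$ gives (A.7).

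We return to the lemma. Write $F'=F+\phi/2$, $A_J=A\cap C_J$ and $x_J=x_J(A)$, where $|J|=\epsilon$. Then $F'(I)\ge F(I)/2$, and $F'(I)=F(I)$ unless an endpoint of $I$ lies in $A$. We may assume $m>0$. For $\tau>0$, define $\beta_J>0$ by $\beta_J^2=\min(1,\tau x_J^{-1/2})$, and put $\ell_J=\beta_J^{-3/2}1_{[\beta_J<1]}$. Then

$$\sum_Jx_J\beta_J^2\le\tau m,\qquad\sum_J\ell_J\le m\tau^{-3/4}.\tag{A.8}$$

We bracket $\sqrt{F'(I)}$ separately on two sets of pairs. Whenever $\beta_J=1$, we use the single bracket given by the range of values.

*Pairs with $F(I)>\epsilon$.* On $A_J$, the function $F'$ is monotone with values in a fixed interval of length $9\epsilon$. By (R2), it lies in one of $\exp(C\ell_J)$ brackets whose width $e$ satisfies $\int_{A_J}e^2\lesssim\epsilon^2\beta_J^2|A_J|$. Put $e=0$ outside $A$. Together with $F'(I)\ge F(I)/2$, these give a bracket for $\sqrt{F'(I)}$ of squared width $\lesssim(e(s)^2+e(t)^2)/F(I)$. If one endpoint lies in $C_J$ and the other is $s$, then $2F(I)\ge\operatorname{dist}(F(s),J)+\epsilon$. The squared size of the bracket is thus $\lesssim\sum_Jx_J\beta_J^2/n$.

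*Pairs with $F(I)\le\epsilon$.* If one endpoint lies in $A_J$, the other lies in $C_J^*=\{s\in\mathbb T:\operatorname{dist}(F(s),J)\le\epsilon\}$. The definition of $b_J$ gives $\epsilon|A_J|\lambda(C_J^*)\le2x_J/n$. On $C_J^*$, the function $F'$ takes values in a fixed interval of length $11\epsilon$. Rescale this interval to $[0,1]$, and apply (A.7) with $\nu$ the average of the normalized restrictions of $\lambda$ to $A_J$ and to $C_J^*$. This gives $\exp(C\ell_J)$ brackets on $A_J\times C_J^*$, of squared size $\lesssim\epsilon\beta_J^2|A_J|\lambda(C_J^*)\lesssim x_J\beta_J^2/n$. For a pair covered twice, either bracket may be used.

Combine all these choices. By (A.8), we obtain $\exp(Cm\tau^{-3/4})$ brackets of squared Hellinger size at most $C\tau m/n$. Take $\tau=n\eta^2/(Cm)$. □

We now define the layers of the error. Put

$$\chi_\epsilon(x)=\operatorname{sign}(x)\min\{(|x|-8\epsilon)_+,\,8\epsilon\},\qquad\phi_\epsilon=\chi_\epsilon\circ D,\qquad W_\epsilon=n\int\frac{\phi_\epsilon(I)^2}{F(I)+|\phi_\epsilon(I)|}\,d\Lambda_0,$$

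$$A_\epsilon=\{t\in[0,1]:|D(t)|>6\epsilon\},\qquad M_\epsilon=\sum_{|J|=\epsilon}x_J(A_\epsilon)^{1/2}.$$

**Lemma 6** *There are random variables $Y_\epsilon\ge0$ with $EY_\epsilon\le4$ such that $W_\epsilon\lesssim M_\epsilon+Q_\epsilon+Y_\epsilon$.*

*Proof.* Write $\phi=\phi_\epsilon$ and $F'=F+\phi/2$. Since $\chi_\epsilon$ is nondecreasing and $1$-Lipschitz, $\phi(I)$ lies between $0$ and $D(I)$. Hence $F+\phi$ and $\hat F_n-\phi$ belong to $\mathcal M$, and $F'(I)$ lies between $F(I)$ and $\hat F_n(I)$. For either sign of $\phi(I)$, at an observed pair,

$$\log\frac{F'(I)}{F(I)}\ge\frac{\phi(I)}{2F'(I)}\ge\frac{\phi(I)}{2\hat F_n(I)} .$$

Applying (A.1) to $\hat F_n-\phi$, and using (A.2), we obtain

$$l_n(F')\ge l_n(F),\qquad W_\epsilon\lesssim nh^2(F',F).\tag{A.9}$$

Next we cover the possible supports of $\phi$. A *configuration* $\sigma$ assigns two nonnegative integers $\sigma_J^+,\sigma_J^-$ to each heavy $J$ of length $\epsilon$. The set $A^\sigma$ consists of all $C_J$ with $J$ light and $|J|=\epsilon$, and of two end segments of each heavy $C_J$. These are the points of $C_J$ at distance less than $(\sigma_J^+)^2/b_J$ from its right end, and those at distance less than $(\sigma_J^-)^2/b_J$ from its left end. Put

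$$\|\sigma\|=\sum_{J\text{ heavy}}\ \sum_\pm\Big(\sigma_J^\pm+X_{J^\pm}^{1/2}\,1_{[\sigma_J^\pm>0]}\Big).$$

Then $m_\epsilon(A^\sigma)\le Q_\epsilon+\|\sigma\|$, and

$$\sum_\sigma e^{-\|\sigma\|}\le\prod_{J\text{ heavy}}\prod_\pm\Big(1+\exp(-X_{J^\pm}^{1/2})\Big)\le e^{Q_\epsilon}.$$

By Lemma 5, the entropy integral in (R4) for $\Phi_\epsilon(A^\sigma)$ is $\lesssim n^{-1/2}m_\epsilon(A^\sigma)^{7/8}(n\eta^2)^{1/8}$. So, for $y>0$ and a large constant $C$, (R4) applies with $n\eta^2=C(\|\sigma\|+Q_\epsilon+y)$, and its exceptional probability is at most $4e^{-\|\sigma\|-Q_\epsilon-y}$. Sum over $\sigma$ and use (A.9). With probability at least $1-4e^{-y}$,

$$W_\epsilon\lesssim\|\sigma\|+Q_\epsilon+y\quad\text{for every }\sigma\text{ such that }\phi\text{ vanishes outside }A^\sigma.\tag{A.10}$$

It remains to find such a $\sigma$ with small cost. For heavy $J$, consider the right and left end segments

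$$S_J^+=\{t\in C_J:\hat F_n(t)>\inf J+8\epsilon\},\qquad S_J^-=\{t\in C_J:\hat F_n(t)<\sup J-8\epsilon\}.$$

They cover $C_J\cap\{\phi\ne0\}$ and are contained in $A_\epsilon$. If $S_J^\pm$ is nonempty, monotonicity of $\hat F_n$ gives $C_{J^\pm}\subset A_\epsilon$, so that $X_{J^\pm}=x_{J^\pm}(A_\epsilon)$.

Set $\sigma_J^\pm=\lfloor(b_J|S_J^\pm|)^{1/2}\rfloor+1$ when $S_J^\pm$ is nonempty, and $\sigma_J^\pm=0$ otherwise. Then $\phi$ vanishes outside $A^\sigma$. Since $1\le x+e^{-x}$, each nonempty $S_J^\pm$ contributes at most

$$x_J(A_\epsilon)^{1/2}+2x_{J^\pm}(A_\epsilon)^{1/2}+\exp(-X_{J^\pm}^{1/2})$$

to $\|\sigma\|$. Hence $\|\sigma\|\le6M_\epsilon+Q_\epsilon$. By (A.10), for a suitable $C$, the variable $Y_\epsilon=(W_\epsilon/C-M_\epsilon-Q_\epsilon)_+$ exceeds $y$ with probability at most $4e^{-y}$. □

*Completion of the proof.* We first bound $M_\epsilon$. The light intervals contribute at most $Q_\epsilon$. Let $B_\epsilon=\{t\in[0,1]:|D(t)|>4\epsilon\}$. Split $b_J=b_J'+b_J''$ by restricting its defining integral to $B_\epsilon$ and to $\mathbb T\setminus B_\epsilon$, respectively.

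For $y\in[0,1]$, the sum of $(\operatorname{dist}(y,J)+\epsilon)^{-1}$ over the intervals $J$ of length $\epsilon$ that meet $[0,1]$ is $\lesssim\epsilon^{-1}\log(e/\epsilon)$. Since $A_\epsilon\subset B_\epsilon$, the Cauchy–Schwarz inequality gives

$$\sum_{|J|=\epsilon}\big(b_J'|A_\epsilon\cap C_J|\big)^{1/2}\lesssim\big(n\epsilon\log(e/\epsilon)\big)^{1/2}|B_\epsilon|=:R_\epsilon .$$

The same calculation with $b_J$ in place of $b_J'$ shows that $\sum_\epsilon\epsilon M_\epsilon<\infty$.

If $t\in A_\epsilon\cap C_J$ and $s\notin B_\epsilon$, then $\phi_{\epsilon/2}(s)=0$ and $2\epsilon\le|\phi_{\epsilon/2}(t)|\le4\epsilon$. Also $|F(t)-F(s)|\le\operatorname{dist}(F(s),J)+\epsilon$. Therefore

$$\sum_{|J|=\epsilon}b_J''|A_\epsilon\cap C_J|\lesssim W_{\epsilon/2}.$$

Let $N_\epsilon$ be the number of heavy $J$ of length $\epsilon$ for which $C_J$ meets $A_\epsilon$. Another application of the Cauchy–Schwarz inequality yields

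$$M_\epsilon\lesssim Q_\epsilon+R_\epsilon+(N_\epsilon W_{\epsilon/2})^{1/2}.\tag{A.11}$$

If $C_J$ meets $A_\epsilon$, monotonicity of $\hat F_n$ gives $C_{J'}\subset A_{\epsilon/2}$ for a neighbor $J'\in\{J^+,J^-\}$. For $0<\rho<1$, apply the inequality $1\le\rho x+e^{1/\rho}e^{-x}$ with $x=X_{J'}^{1/2}$. This gives

$$N_\epsilon\le2\rho\sum_{|J'|=\epsilon}x_{J'}(A_{\epsilon/2})^{1/2}+e^{1/\rho}Q_\epsilon\le4\rho M_{\epsilon/2}+e^{1/\rho}Q_\epsilon,\tag{A.12}$$

where the last step splits $J'$ into halves and uses (A.6).

Write $\bar M=\sum_\epsilon\epsilon M_\epsilon$, and define $\bar W,\bar N,\bar R,\bar Y$ likewise. Then $E\bar Y\le8$. Lemmas 4 and 6, together with (A.11) and (A.12), give

$$\bar W\lesssim\bar M+1+\bar Y,\qquad\bar M\lesssim1+\bar R+(\bar N\bar W)^{1/2},\qquad\bar N\lesssim\rho\bar M+e^{1/\rho}.$$

Use $(\bar N\bar W)^{1/2}\le\rho^{-1/2}\bar N+\rho^{1/2}\bar W$. The resulting coefficient of $\bar M$ on the right of the middle inequality is $O(\rho^{1/2})$. Since $\bar M$ is finite, a small $\rho=\rho(K)$ gives $\bar M\lesssim1+\bar R+\bar Y$, and the same bound follows for $\bar W$.

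In $\bar R$, the terms with $\epsilon<1/n$ sum to $O(1)$. For the other terms, $\log(e/\epsilon)\lesssim L$ and $\sum_{\epsilon<|D(t)|/4}\epsilon^{3/2}\lesssim|D(t)|^{3/2}$. Hence

$$\bar W\lesssim1+\bar Y+(nL)^{1/2}\int_0^1|D|^{3/2}.\tag{A.13}$$

Finally we compare $\bar W$ with $\Delta$. For $x,y\in[-1,1]$,

$$\sum_\epsilon\epsilon\big(\chi_\epsilon(x)-\chi_\epsilon(y)\big)^2\gtrsim|x-y|^3 .$$

To see this, assume by symmetry that $x\ge|y|$ and $d=x-y>0$. The interval $[x-d/4,x]$ lies in $[x/2,x]\cap[y,x]$, and it is covered by two intervals of the form $[8\epsilon,16\epsilon]$. One of them meets it in length at least $d/8$ and has $\epsilon\ge d/64$. This single term gives the inequality.

Since $F(I)+|\phi_\epsilon(I)|\le2S(I)$, it follows that $n\Delta\lesssim\bar W$. By (A.13) and Lemma 3,

$$n\Delta\lesssim1+\bar Y+\zeta+(n\Delta)^{1/2}.$$

As $\Delta$ is finite, $n\Delta\lesssim1+\bar Y+\zeta$. Taking expectations gives

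$$E\Delta\lesssim1/n,\tag{A.14}$$

with a constant that does not depend on $F$. □

### Proof of Theorem 3

The pairs $(-\infty,t)$ in the definition of $\Delta$ give $\int_0^1|D|^3\le2\Delta$. By (A.14) and Lemma 3,

$$E\int_0^1|D|^3\lesssim n^{-1},\qquad E\int_0^1|D|^{3/2}\lesssim(nL)^{-1/2}.$$

For $1\le p\le3/2$, the result follows from the second bound and Jensen's inequality. For $p\ge3$, it follows from the first bound and $|D|\le1$.

For $3/2<p<3$, put $\alpha=2-2p/3$, so that $p=\frac32\alpha+3(1-\alpha)$. Hölder's inequality gives

$$E\int_0^1|D|^p\lesssim(nL)^{-\alpha/2}\,n^{-(1-\alpha)}=n^{-p/3}L^{p/3-1}=r_{n,p}^p .$$

Theorem 1(i) supplies the matching lower bound. □
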